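\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\rk}{rk}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}

\title[Random Robin Hood with uncountably many labels]
{Random strategies for the Robin Hood game with uncountably many labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In the \emph{Robin Hood} game, the Sheriff adds $s(i)$ labelled bags to a cave
on day $i$, Robin takes out $r(i)<s(i)$ bags on night $i$, and Robin's aim is to
take out every bag. Gasarch, Golub and Srinivasan proved that removing bags
uniformly at random succeeds almost surely exactly when a certain series
diverges.

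We prove in ZFC that, for every uncountable set of labels, the same series decides
whether Robin has \emph{any} almost surely winning memoryless strategy against
an adaptive Sheriff. The strategy may depend on the labels in an arbitrary,
possibly nonmeasurable, way. It may also use finitely many memory states, visible
to the Sheriff. With $\aleph_1$ labels and countably many states, the criterion
fails.
\end{abstract}

\maketitle

\section{The Robin Hood game}\label{intro}

Fix an infinite set $A$ of \emph{labels} and functions $r,s:\N\to\N$ with
$1\le r(i)<s(i)$. In the game $RH(r,s,A)$ a cave, initially empty, changes twice
for each $i=1,2,\dots$:
\begin{enumerate}
\item On day $i$ the \emph{Sheriff} adds $s(i)$ bags, labelled by distinct
elements of $A$ that were not used before.
\item On night $i$ \emph{Robin} takes out $r(i)$ bags of his choice.
\end{enumerate}
The Sheriff wins if some bag stays in the cave forever, and Robin wins if none
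does. We identify a bag with its label. When Robin enters the cave on night $i$,
it holds
$$N(i)=r(i)+\sum_{k=1}^i\bigl(s(k)-r(k)\bigr)$$
bags.

Robin can win by taking out the bags in order of arrival. Gale asked what
happens, in a game of this kind, when Robin sees only the present contents of the
cave. For deterministic strategies this was investigated by Ciesielski and Laver
\cite{CL}, Scheepers \cite{Sc}, and Scheepers and Weiss \cite{SW}. If $A$ is
countable, an enumeration of $A$ is as good as the order of arrival, so the
interest lies in uncountable sets such as $A=[0,1]$.

Gasarch, Golub and Srinivasan \cite{GGS} gave Robin a coin. They proved that the
\emph{uniform strategy}, which removes a uniformly random set of $r(i)$ bags, wins
almost surely if and only if
\begin{equation}\label{series}
\sum_{i=1}^\infty\frac{r(i)}{N(i)}
\end{equation}
diverges. Tsaban \cite{Ts} extended the criterion to a Robin who can recognize
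recently added bags, and conjectured that the strategy analyzed there is the best
one among those that are independent of $A$.

Both papers analyze particular strategies. They leave open whether, when
\eqref{series} converges, a memoryless Robin could win in some other way. He has
several resources that the uniform strategy ignores. He can well-order the
labels, he can use the strong colorings that exist on $\omega_1$, and he can try to
store information in the cave through his choice of the bags to remove. We show
that none of this helps.

\section{Strategies that use the labels}\label{main}

A \emph{strategy with $Q$ states} for Robin assigns to each night $i$, each state
$q\in\{1,\dots,Q\}$, and each set $C\subseteq A$ of size $N(i)$, a probability
distribution on pairs $(B,q')$. Here $B\subseteq C$ is the set of $r(i)$ bags to be
removed and $q'$ is the next state. Robin starts in state $1$. The strategy is
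\emph{memoryless} if $Q=1$. Nothing is assumed about its dependence on $C$.

The Sheriff is adaptive: he knows Robin's strategy, and his move is a function of
Robin's past removals and states. A pair of strategies yields a finitely branching
tree of plays, so all probabilities below are well defined. Robin's strategy is
\emph{almost surely winning} if it wins with probability $1$ against every strategy
of the Sheriff.

\begin{thm}\label{thm:main}
Assume that $A$ is uncountable and \eqref{series} converges. Fix a strategy for
Robin with finitely many states.
\begin{enumerate}
\item For each $\eps>0$ there are a label $x$ and a strategy for the Sheriff which
puts $x$ in the cave, such that with probability at least $1-\eps$ the bag $x$ is
never removed.
\item The Sheriff has a strategy which wins with probability $1$.
\end{enumerate}
\end{thm}

This gives a complete answer for memoryless strategies.

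\begin{cor}\label{cor:main}
For all $r$, $s$ and infinite $A$, the following are equivalent.
\begin{enumerate}
\item Robin has an almost surely winning memoryless strategy.
\item Robin has an almost surely winning strategy with finitely many states.
\item $A$ is countable, or \eqref{series} diverges.
\end{enumerate}
\end{cor}
\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by Theorem \ref{thm:main}. If
\eqref{series} diverges, the uniform strategy wins almost surely \cite{GGS}. If $A$
is countable, Robin removes the $r(i)$ bags that come first in a fixed enumeration
of $A$. A bag is then passed over only finitely many times.
\end{proof}

Thus, on an uncountable set, the uniform strategy wins almost surely whenever any
memoryless strategy does. In this sense the conjecture of \cite{Ts} holds when
there is no historical memory, even without the requirement of independence from
$A$. Finiteness of the set of states cannot be dropped (Theorem \ref{thm:helps}).

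The Sheriff's plan is to hide $x$ among many bags that Robin's strategy treats
alike. There are two obstacles. First, Ramsey's theorem supplies such families of
bags for any finite stretch of time, but they are needed forever and around one
fixed bag. Section \ref{partition} produces an infinite chain of overlapping
finite homogeneous arrays in $\omega_1$. Second, to pass from one array to the next
the Sheriff must copy a configuration which is too large to be added in a day, and
meanwhile Robin can mark the original by his removals. Section \ref{hiding} shows
how to erase such marks. Section \ref{sheriff} puts the two together.

Section \ref{partition} uses the norm of Galvin and Hajnal \cite{GH} and an
associated ideal that goes back to Shelah (see \cite[\S3.1]{In}). Inamdar
\cite{In} used these tools to remove the large cardinals from the Raghavan--Todor\v{c}evi\'c
proof \cite{RT} of Galvin's conjecture on colorings of pairs of reals. They play a
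similar role here, for colorings of finite sets of all sizes.

\section{A partition theorem for $\omega_1$}\label{partition}

For linear orders $X$ and $Y$, let $X+Y$ be their concatenation, and order
$X\times Y$ lexicographically. We identify $Y$ with $\{0\}\times Y$. Fix positive
integers $n_1\le n_2\le\cdots$ and put
$$D_j=\{k2^{-n_j}: k\in\mathbb Z,\ |k|<2^{n_j}\}.$$
Let $P_1$ be a finite linear order, and let $U_1$ and $F_1$ be one-point orders.
Given $P_j$, $U_j$ and $F_j$, define
\begin{gather*}
I_j=P_j+D_j\times U_j+F_j,\\
H_j=D_j\times U_j+D_j\times F_j,\qquad E_j=P_j+D_j\times H_j .
\end{gather*}
Cut $H_j$ into two intervals, $H_j=V_j+U_{j+1}$, where
$$V_j=D_j^{<0}\times U_j,\qquad U_{j+1}=D_j^{\ge0}\times U_j+D_j\times F_j .$$
Repeat the second interval to obtain $H_j^+=V_j+D_{j+1}\times U_{j+1}$, and put
$$P_{j+1}=P_j+D_j^{<0}\times H_j^++\{0\}\times V_j,\qquad
F_{j+1}=D_j^{>0}\times H_j^+ .$$
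Then $I_{j+1}=P_j+D_j\times H_j^+$ and $I_j\subseteq E_j\subseteq I_{j+1}$. With
$I_0=P_1$, we also have
\begin{equation}\label{inside}
I_{j-1}\subseteq P_j+\{0\}\times U_j\qquad(j\ge1).
\end{equation}
Let $I=\bigcup_jI_j$.

The \emph{word} of a subset of $D\times Y$ is the list, in order, of its nonempty
sections. These sections are subsets of $Y$, called \emph{letters}. A word does not
record the indices in $D$ at which its letters occur.

For a subset $C$ of $E_j$ or of $I_{j+1}$, call $C\cap P_j$ its \emph{root}, and
call its sections in $D_j\times H_j$ or $D_j\times H_j^+$ its \emph{blocks}.
\begin{itemize}
\item If $C\subseteq E_j$, each block has two words: its \emph{body}, from
$D_j\times U_j$, and its \emph{tail}, from $D_j\times F_j$. The \emph{first shape}
of $C$ consists of the root and the list of pairs (body, tail) of the nonempty
blocks.
\item If $C\subseteq I_{j+1}$, each block has a \emph{head}, which is a subset of
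$V_j$, and a \emph{new body}, which is its word from $D_{j+1}\times U_{j+1}$. The
\emph{second shape} of $C$ consists of the root and the list of pairs (head, new
body) of the nonempty blocks.
\end{itemize}

\begin{thm}\label{thm:part}
Let $c$ be a coloring of the finite subsets of $\omega_1$ which uses finitely many
colors on the sets of each size. Every increasing map $p_1:P_1\to\omega_1$ extends
to an increasing map $\varphi:I\to\omega_1$ such that, for each $j\ge1$:
\begin{itemize}
\item[$(*)_j$] for $C\subseteq E_j$, the color $c(\varphi[C])$ depends only on the
first shape of $C$; for $C\subseteq I_{j+1}$, it depends only on the second shape
of $C$.
\end{itemize}
\end{thm}

A \emph{tuple} is a nonempty finite increasing sequence of countable ordinals. We
regard increasing maps from nonempty finite linear orders to $\omega_1$ as tuples.
A set of tuples is \emph{bounded} if their first terms are bounded in $\omega_1$.
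Bounded sets form a $\sigma$-ideal. So for an unbounded set $B$ and an
ordinal-valued function $h$ on $B$, we may define by well-founded recursion
$$\|h\|_B=\sup\{\|g\|_B+1: g<h\text{ on $B$, outside a bounded set}\}.$$
This norm is unaffected by bounded changes in $B$, and by bijections that preserve
first terms. The next lemma is known (compare \cite[\S3.1]{In}).

\begin{lem}\label{lem:norm}
There is an ultrafilter on $B$ every member $B'$ of which is unbounded and
satisfies $\|h\|_{B'}=\|h\|_B$.
\end{lem}
\begin{proof}
By induction on the norm, passing to an unbounded subset cannot decrease it.
Suppose that $B_0$ and $B_1$ are disjoint and unbounded, and
$\|h\|_{B_0},\|h\|_{B_1}\ge\alpha$. Then $\|h\|_{B_0\cup B_1}\ge\alpha$, by
induction on $\alpha$: for $\gamma<\alpha$, glue together functions below $h$ of
norm at least $\gamma$ on the two pieces. Hence the subsets of $B$ which are
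bounded, or on which $h$ has norm greater than $\|h\|_B$, form a proper ideal. Take
an ultrafilter disjoint from it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:part}]
Call a map on $I_j$ \emph{good} if it is increasing, extends $p_1$, and satisfies
$(*)_k$ for $1\le k<j$. Suppose that the theorem fails. Then the good maps form a
tree with no infinite branch. So they have ordinal ranks, with
$\rk(\psi')<\rk(\psi)$ whenever $\psi'$ properly extends $\psi$.

By the finite Ramsey theorem, choose $K_j$ with the following property. Suppose
that, for each first shape of a subset of $E_j$ and each second shape of a subset
of $I_{j+1}$, we are given a coloring of the subsets of $\{1,\dots,K_j\}$ of one
fixed size, at most $|D_j|^2$. Suppose that the colors are among the values of $c$
on sets of size at most $|I_{j+1}|$. Then some set of size $|D_j|^2$ is homogeneous
for all these colorings.

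A \emph{$j$-tree} consists of a map $p:P_j\to\omega_1$ and a nonempty tree $\cT$ of
finite sequences. Its maximal members have the form $(u_1,\dots,u_{K_j},f)$, where
the $u_t$ are tuples indexed by $U_j$ and $f$ is a tuple indexed by $F_j$. We
require:
\begin{itemize}
\item[(a)] For each $\sigma\in\cT$ of length at most $K_j$, the set
$B_\sigma=\{u:\sigma^\frown u\in\cT\}$ is unbounded.
\item[(b)] For each maximal member and all $t_1<\dots<t_{|D_j|}$, the concatenation
$p\,u_{t_1}\cdots u_{t_{|D_j|}}\,f$ is a good map on $I_j$.
\end{itemize}
By \eqref{inside}, for a tuple $u$ indexed by $U_j$, the concatenation $p\,u$
restricts to a map on $I_{j-1}$. Let $h_p(u)$ be the rank of this map if it is
good, and $0$ otherwise. The \emph{norm} of the $j$-tree is
$$\sup\{\|h_p\|_{B_\sigma}+1:\sigma\in\cT,\ |\sigma|<K_j\}.$$
The increasing sequences of ordinals above the range of $p_1$ give a $1$-tree. We
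show that every $j$-tree yields a $(j+1)$-tree of smaller norm, which is a
contradiction.

Fix a $j$-tree $(p,\cT)$ and write $K=K_j$. For $|\sigma|<K$, let $\cU_\sigma$ be an
ultrafilter on $B_\sigma$ given by Lemma \ref{lem:norm} for $h_p$. For $|\sigma|=K$,
let it be any ultrafilter on $B_\sigma$ with no bounded member.

\smallskip\noindent\emph{Step 1: Diagrams.}
A \emph{diagram} is a finite tree with a bottom node at level $0$ and other nodes at
levels $1,\dots,K+1$, in which the children of each node are linearly ordered. List
the nodes other than the bottom in depth-first order. An \emph{assignment} gives
each of them a tuple, so that the values along each path form a member of $\cT$.

Let \emph{almost all} assignments refer to the iterated ultrafilter quantifier that
follows this list, the first node being outermost. The ultrafilter used at a node is
$\cU_\sigma$, where $\sigma$ is the sequence of values of its ancestors. This
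defines an ultrafilter on the assignments, with two properties.
\begin{itemize}
\item[(i)] In almost all assignments, each value lies entirely above the range of
$p$ and above all earlier values.
\item[(ii)] Let $Z'$ be a downward closed part of a diagram $Z$. A property of
assignments to $Z'$ holds for almost all of them if and only if it holds for the
restrictions of almost all assignments to $Z$.
\end{itemize}
Property (i) holds because the ultrafilters have no bounded members. Property (ii)
holds because the quantifiers for nodes outside $Z'$ are vacuous.

Let $\Lambda=\{\lambda_d:d\in D_j\}\subseteq\{1,\dots,K\}$ be enumerated
increasingly, and let $k\ge1$. The diagram $Z(\Lambda,k)$ begins with a path up to
level $\lambda_0-1$, the \emph{stem}. From its top issue $k$ disjoint paths, the
\emph{arms}, each running from level $\lambda_0$ to level $K$. The top of each arm
has $|D_j|$ children. An assignment to $Z(\Lambda,k)$ defines a map on
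$V_j+\{1,\dots,k\}\times U_{j+1}$, as follows. The stem nodes at levels $\lambda_d$,
$d<0$, give the map on $V_j$. The nodes of the $b$th arm at levels $\lambda_d$,
$d\ge0$, together with the children of its top, give the map on the $b$th copy of
$U_{j+1}$. The \emph{sum} of a list of diagrams is formed by identifying their
bottom nodes.

\smallskip\noindent\emph{Step 2: Choosing levels.}
Consider a first shape with $\ell$ body letters in all, and levels
$t_1<\dots<t_\ell\le K$. Form a diagram with one path up to level $K$ for each
nonempty block, and give the top of that path one child for each tail letter of the
block. Attach the tail letters to these children. Attach the $i$th body letter to
the node at level $t_i$ on the path of its block. An assignment now determines a
finite set of ordinals: the image of the root under $p$, together with the image of
each letter under the value of its node. Color $\{t_1,\dots,t_\ell\}$ by the value of
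$c$ on this set for almost all assignments.

Next consider a second shape with $m$ nonempty blocks, and a set of $m|D_j|$
levels. Cut this set into consecutive pieces $\Lambda_1,\dots,\Lambda_m$ of size
$|D_j|$. Form the sum of the diagrams $Z(\Lambda_a,k_a)$, where $k_a$ is the length
of the $a$th new body, or $1$ if that body is empty. An assignment again determines
images of the root, the heads and the letters. Color the set of levels by the value
of $c$ on their union for almost all assignments.

Choose a set of $|D_j|^2$ levels homogeneous for all these colorings, and cut it
into consecutive pieces $\Lambda_a$, $a\in D_j$, of size $|D_j|$. Let $Z$ be the sum
of the diagrams $Z(\Lambda_a,K_{j+1})$. An assignment to $Z$, together with a choice
of $|D_{j+1}|$ arms in each summand, defines a map $\psi$ on
$I_{j+1}=P_j+D_j\times H_j^+$ which extends $p$. Let $G$ be the set of assignments
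for which all these maps $\psi$ are good.

We claim that almost all assignments belong to $G$. By (i), $\psi$ is almost always
increasing. Its restriction to $I_j$ is read from a single branch of $\cT$, so it is
good by (b). Let $C\subseteq E_j$. The nodes that determine $\psi[C]$ lie in a
downward closed copy of the diagram defined above for the first shape of $C$. The
levels of the body letters come from the homogeneous set, and they increase because
the pieces $\Lambda_a$ are consecutive. By (ii), $c(\psi[C])$ almost always equals a
value that depends only on the first shape. The same argument applies to
$C\subseteq I_{j+1}$ and its second shape, using the pieces $\Lambda_a$ of its
nonempty blocks. There are finitely many sets $C$ and choices of arms, so the claim
follows.

\smallskip\noindent\emph{Step 3: The new tree.}
Call an assignment to an initial segment of the list of nodes of $Z$
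\emph{promising} if almost all its completions are in $G$. The empty assignment is
promising. If an incomplete assignment is promising, then the values at the next
node which keep it promising form a set in the ultrafilter of that node.

In the summands $a\ne0$ we always choose the first $|D_{j+1}|$ arms. Fix a promising
assignment to all nodes that precede the first arm of summand $0$. It defines a map
$p'$ on $P_{j+1}$. Let $\sigma\in\cT$ be the sequence of values on the stem of
summand $0$. Note that $|\sigma|<K$.

We build $\cT'$ level by level. Each of its members of length $b\le K_{j+1}$ will
carry a promising assignment that ends with the $b$th arm of summand $0$ and the
children of its top. Take a member of length $b<K_{j+1}$. The values $u$ at the
first node of the next arm which keep its assignment promising form a set
$B\in\cU_\sigma$. For each $u\in B$, choose one promising extension to this whole
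arm and the children of its top. This gives a tuple $u'$ indexed by $U_{j+1}$ and
beginning with $u$. These tuples form the set $B'$ of immediate successors.

Now take a member of length $K_{j+1}$. For each value at the next node of $Z$ which
keeps its assignment promising, choose a completion in $G$. The summands $a>0$ then
give a tuple indexed by $F_{j+1}$. These tuples are the immediate successors, and
they form an unbounded set. By the definition of $G$, the pair $(p',\cT')$ is a
$(j+1)$-tree.

Finally, let $B$, $B'$, $u$ and $u'$ be as above. The restriction of $p'u'$ to $I_j$
is good by (b), and it properly extends the restriction of $p\,u$ to $I_{j-1}$. Thus
$h_{p'}(u')<h_p(u)$. The bijection $u\mapsto u'$ preserves first terms, so
$$\|h_{p'}\|_{B'}<\|h_p\|_B=\|h_p\|_{B_\sigma}.$$
The same $\sigma$ serves for all the sets $B'$. Therefore the norm of $(p',\cT')$ is
at most $\|h_p\|_{B_\sigma}$, which is less than the norm of $(p,\cT)$.
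\end{proof}

\section{Hiding a bag}\label{hiding}

In this section and the next, \eqref{series} converges and Robin has a fixed
strategy with $Q$ states. The Sheriff will use only $\aleph_1$ labels, so we assume
that $A=\omega_1$. For the time being he too may toss coins. Write
$$S(i)=\sum_{k\le i}s(k),\qquad R(i)=\sum_{k\le i}r(k),\qquad
\eta(t)=\sum_{i>t}\frac{r(i)}{S(i)}.$$
Since $N(i)\le S(i)$, we have $\eta(t)\to0$. Kronecker's lemma then gives
$R(i)/S(i)\to0$. Note also that $i\le R(i)$.

Fix $\eps\in(0,1)$. Describe a move of Robin by his next state and the
\emph{positions} of the removed bags in the increasing enumeration of the cave. For
each $i$, fix a finite set of distributions on such moves which is
$\eps2^{-i}$-dense in total variation, and round Robin's distributions on night $i$
to this set. Against any Sheriff, the original and the rounded strategies can be
coupled to give the same play with probability at least $1-\eps$. Until the end of
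the proof, Robin uses the rounded strategy.

Let $c(C)$ be the list of Robin's distributions on $C$, for all states and all $i$
with $N(i)=|C|$. As $N(i)>i$, this coloring has finitely many values on sets of each
size. Take $\varphi$ from Theorem \ref{thm:part}, for parameters to be specified in
Section \ref{sheriff}, and identify $I$ with $\varphi[I]$. The bag to be hidden is
the point $x$ of $\{0\}\times U_1$. It lies in $\{0\}\times U_j\subseteq I_j$ for
every $j$.

The play will be divided into \emph{phases}. Each phase takes place in some $E_j$,
where \emph{shape} means first shape, or in some $I_{j+1}$, where it means second
shape. By $(*)_j$, the distribution of Robin's move depends only on the night, his
state, and the shape of the cave. We will have $n_j\ge S(i)$ for all days $i$ of
the phase.

To insert a block into the list of blocks, or a letter into a word, the Sheriff
gives it a new index. This is the midpoint of a suitable gap between the indices
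used so far in that list or word, where $-1$, $0$ and $1$ always count as used. He
selects the gap by a fixed rule that depends only on the history of that list or
word. No label is used twice. Each insertion adds a bag and at most doubles the
largest denominator, so indices used by day $i$ have denominators at most
$2^{S(i)}$, and there is always room. To dispose of a spare bag he adds it as
\emph{junk}: a new block, to the left of all the others, consisting of the first
point of $H_j$.

We call $x$ \emph{lost} once it is removed, and in one further case specified in
Section \ref{sheriff}. A \emph{record} $\cR$ is a random variable determined by the
history so far, including the Sheriff's private random choices. Its \emph{exposure}
at a given moment is
$$e(\cR)=\mathbb E\Bigl[\max_k\,
\Pr(x\text{ is not lost and has position }k\mid\cR)\Bigr].$$
A record is \emph{adequate} if it determines Robin's state and the shape of the
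cave. Suppose that $\cR$ is adequate on the evening of day $i$. Then the law of
Robin's move, given the whole past, is determined by $\cR$. Consequently,
\begin{equation}\label{hazard}
\Pr(x\text{ becomes lost by removal on night }i)\le r(i)\,e(\cR).
\end{equation}
Records serve only for the analysis. The Sheriff's moves do not refer to them.

\subsection*{Splitting}
A \emph{splitting phase} starts after some night $T$, with a number $v$ and a family
of disjoint \emph{cells} of at most $v$ bags each. Either all cells are letters or
all are blocks, and $x$ lies in a cell unless it is lost. These cells have
generation $0$.

To \emph{split} a cell, the Sheriff inserts an exact copy of its present contents
immediately to its left or to its right, according to a new fair coin. The original
and the copy become two cells of the next generation. On each day, as long as he has
at least $v$ bags left and some cell is nonempty, he splits the leftmost nonempty
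cell of least generation. The rest of the day's bags are junk.

\begin{lem}\label{lem:split}
Let $\cR$ be an adequate record after night $T$ which identifies the cells. Assume
that $2vi\le S(i)$ for $i>T$. Then $\cR$, together with Robin's subsequent moves, is
adequate throughout the phase. Its exposure just before and just after night $i$ is
at most
$$4v\,\frac{S(T)}{S(i)}\,e(\cR).$$
\end{lem}
\begin{proof}
A splitting has the same effect on the shape for both values of its coin. By
induction, the extended record determines the shape, the cells, their generations,
and the cell to be split next. Hence, given $\cR$, Robin's moves are independent of
the coins and of the position of $x$ after night $T$.

Let $w$ be the maximum in the definition of $e(\cR)$. The bag at a given position in
a cell of generation $g$ is $x$ only if its ancestor after night $T$ was $x$, and the
$g$ coins along its ancestry took prescribed values. Given the extended record, this
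has probability at most $2^{-g}w$.

If all cells are empty on the evening of day $i$, there is nothing to prove.
Otherwise let $g$ be the least generation of a nonempty cell. Only cells of
generation at most $g$ have been split, so there were at most $(2^{g+1}-1)S(T)$
splittings. On the other hand, there were at least $(S(i)-S(T))/v-i$. Thus
$$2^{g+1}S(T)\ge S(i)/v-i\ge S(i)/(2v),$$
which gives the bound. Robin's move on night $i$ does not increase the conditional
probability of any remaining bag.
\end{proof}

\subsection*{Doubling}
A \emph{doubling phase} takes place in $E_j$ and starts after some night $T$. At that
time the cave consists of the root, junk, and block $0$. The root and each letter
contain at most $v$ bags, but block $0$ may be very large. If block $0$ is empty,
then $x$ is lost, and the Sheriff adds only junk. Otherwise he divides each day into
\emph{steps} of exactly $v$ bags, and the remaining fewer than $v$ bags are junk. He
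performs successive \emph{doublings}, numbered $g=0,1,\dots$, each beginning as soon
as the previous one ends.

A \emph{pattern} is a list of pairs (body, tail). At the start of doubling $g$, the
blocks other than junk form a pattern $W_g$ with $2^g$ entries. The pattern $W_0$
describes block $0$. Let the \emph{register} be the pair consisting of Robin's state
and the set of root bags still in the cave. It has at most $2^vQ$ values. Together
with $W_g$ and the time, the register determines the shape, since the total number
of bags determines the amount of junk.

A \emph{scenario} consists of a side, left or right, and a value of the register for
which this amount of junk is nonnegative. There are at most
$$M=2^{v+1}Q$$
scenarios. The Sheriff chooses a side by a new fair coin. With the actual register,
this singles out the \emph{true} scenario. He now conducts one game for each
scenario. The true one is played against Robin. The others are imagined, and in them
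he draws Robin's moves independently from Robin's strategy. Only shapes are needed
for this, and every shape with at most $n_j$ bags occurs in $E_j$.

All these games aim at a common \emph{target} pattern $W$. Initially $W$ is $W_g$
with each entry repeated twice. In each scenario, the existing blocks are matched
with the left or the right members of these pairs, according to its side. Their
letters are matched with the corresponding letters of $W$. The unmatched letters of
$W$ are \emph{missing} in that scenario. The games proceed as follows.
\begin{itemize}
\item In a step, the Sheriff inserts in each scenario the first missing letter, if
there is one, at its proper place, and matches it. If necessary, he opens a new
block for it next to the other member of its pair. He completes the step with junk.
\item After a night, he goes through the removed bags of all scenarios in a fixed
order. Suppose that a removal turns a matched letter $a$ into $a'$. The letter of $W$
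that was matched with $a$ becomes missing in that scenario. If $a'$ is nonempty, he
inserts a new letter $a'$ into $W$ immediately after that letter, and matches the
damaged letter with it. The new letter is missing in all other scenarios.
\end{itemize}
In each scenario the matching remains order preserving and pairs equal letters. Each
removal adds at most one letter to $W$, and at most one missing letter in each
scenario. The doubling ends with the first step after which no letter is missing in
any scenario. The target at that moment is $W_{g+1}$.

\begin{lem}\label{lem:double}
Let $\cR$ be an adequate record after night $T$ which identifies the junk. Put
$\beta=8vM$, and assume that $\beta\eta(T)\le1$ and that $\beta R(i)\le S(i)$ for
$i>T$.
\begin{enumerate}
\item Just before and just after each night $i$ of the phase, there is an adequate
record with exposure at most $\beta\,\dfrac{S(T)}{S(i)}\,e(\cR)$.
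\item For each $v'\ge1$, the probability that $x$ lies in a block of more than $v'$
bags at the end of the phase is at most $\beta S(T)/v'$.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume that block $0$ is nonempty after night $T$. We first show that the
doublings keep pace with the growth of the cave. Let $\rho_g$ be the sum of $r(i)$
over the nights during doubling $g$, and define
$$y_0=S(T),\qquad y_{g+1}=2y_g+M\rho_g .$$
Then $W_g$ has at most $y_g$ letters. During doubling $g$, the largest number of
missing letters in a scenario starts at no more than $y_g$. It drops by one in each
step and rises by at most $Mr(i)$ on night $i$. So this doubling takes at most
$y_g+M\rho_g=y_{g+1}-y_g$ steps.

Suppose that night $i$ falls in doubling $g$. The number of steps so far is at most
$2y_g-y_0+MR(i)$, and at least $S(i)/v-y_0-R(i)$. Since
$(M+1)R(i)\le S(i)/(4v)$, we get $S(i)\le4vy_g$. It follows that
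$$\frac{y_{g+1}}{2y_g}=1+\frac{M\rho_g}{2y_g}
\le\exp\Bigl(2vM\sum_{i\text{ in doubling }g}\frac{r(i)}{S(i)}\Bigr).$$
As $2vM\eta(T)\le1/4$, this yields $y_g\le2^{g+1}S(T)$ for all $g$. Therefore
\begin{equation}\label{pace}
2^{-g}\le 8vS(T)/S(i)\qquad\text{when night $i$ falls in doubling $g$.}
\end{equation}

Let $\cR'$ consist of $\cR$ and Robin's moves in all scenarios so far, without the
information which scenarios were true. It determines the targets, and the states and
shapes in all scenarios. On each night, the moves in the different scenarios are
independent, with laws determined by $\cR'$, whichever scenario is true. Hence, given
$\cR$, the record $\cR'$ is independent of the coins and of the position of $x$ after
night $T$.

Condition on $\cR'$, at a moment during doubling $g$. The first $g$ coins determine
the earlier true scenarios, and which entry of $W_g$ is block $0$. Different
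sequences of coins give different entries. For a fixed sequence, the surviving
original bags of block $0$ occupy distinct, determined places in that entry. So each
entry is block $0$ with probability $2^{-g}$. Moreover, each place in $W_g$ held $x$
at the start of the doubling with probability at most $2^{-g}w$, where $w$ is the
maximum in the definition of $e(\cR)$.

Now add to $\cR'$ the name of the currently true scenario. The resulting record is
adequate. In each of the at most $M$ scenarios, a position in the cave corresponds
to at most one place in $W_g$. So the exposure is at most $M\,\mathbb E[2^{-g}w]$,
and \eqref{pace} gives (1). If the phase ends with night $i$, then each scenario has
at most $S(i)/v'$ blocks of more than $v'$ bags. Given $\cR'$, block $0$ is one of
them with probability at most $M2^{-g}S(i)/v'$, and \eqref{pace} gives (2).
\end{proof}

\section{The Sheriff's strategy}\label{sheriff}

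The estimates of the previous section cannot be chained forever, because each phase
costs a large constant factor. The remedy is to rely, at any time, only on the
secrets of the present phase and the previous one. The factor is then known well in
advance, and the Sheriff can wait until the tail of the series absorbs it.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We describe a \emph{trial}, which can begin from any position after a night
$T_0\ge1$. Let $P_1$ be the set of labels used so far, and let $p_1$ be the identity.

\smallskip\noindent\emph{The schedule.}
Put $\beta_0=2$. For $p\ge1$, given $T_{p-1}$ and $\beta_{p-1}$, let
$$v_p=\bigl\lceil2^p\beta_{p-1}S(T_{p-1})/\eps\bigr\rceil,\qquad
\beta_p=8v_p2^{v_p+1}Q,$$
and choose $T_p>T_{p-1}$ so large that
\begin{equation}\label{schedule}
\beta_pR(i)\le S(i)\ \ (i\ge T_p),\qquad
\beta_p\beta_{p-1}S(T_{p-1})\,\eta(T_p)\le\eps2^{-p}.
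\end{equation}
Phase $p$ occupies the days and nights $i$ with $T_p<i\le T_{p+1}$. Put
$n_j=S(T_{4j+1})$. All this is independent of the labels, so we can now fix
$\varphi$ and $x$ as in Section \ref{hiding}.

\smallskip\noindent\emph{The phases.}
In phase $0$ the Sheriff has $n=S(T_1)-S(T_0)$ bags to add. He chooses $k$ uniformly
from $\{1,\dots,n\}$, and places the $m$th bag in the body of block $0$ of $E_1$, at
index $(m-k)2^{-n}$. Thus $x$ is the $k$th bag added.

For each $j\ge1$, phase $4j-3$ starts with the cave contained in $I_j$. This phase
and the next three are as follows, with $v=v_p$ in phase $p$.
\begin{itemize}
\item $p=4j-3$: a splitting phase in $E_j$. The cells are the letters of the body of
block $0$.
\item $p=4j-2$: a doubling phase in $E_j$.
\item $p=4j-1$: a splitting phase in $E_j$. The cells are the nonempty blocks with at
most $v_p$ bags. If $x$ is in a larger block, we declare it lost.
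\item $p=4j$: a splitting phase in $I_{j+1}$. The cells are the letters of the new
bodies of all blocks.
\end{itemize}
The Sheriff follows these instructions whether or not $x$ is lost.

The size requirements hold. The cells of phase $1$ are singletons. Consider the cells
of any later phase $p=4j-3$, the root and the letters at the start of a phase
$p=4j-2$, and the cells of a phase $p=4j$. Each of these is a junk bag, or is
contained in a set that was present after night $T_{p-1}$, or in a copy of such a
set. So it has at most $S(T_{p-1})\le v_p$ bags. By \eqref{schedule}, the numerical
assumptions of Lemmas \ref{lem:split} and \ref{lem:double} hold as well. In phase
$p$, both lemmas bound the exposure by $\beta_pS(T_p)/S(i)$ times the initial
exposure.

\smallskip\noindent\emph{Passing between phases.}
We claim that for each $p\ge1$ there is a record $\cR_p$ after night $T_p$ which is
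adequate for phase $p$, identifies its cells or junk as required, and satisfies
\begin{equation}\label{handover}
e(\cR_p)\le\beta_{p-1}S(T_{p-1})/S(T_p).
\end{equation}

Let $\cR_1$ consist of the history up to night $T_0$ and Robin's moves in phase $0$.
It determines the shape and is independent of $k$. By \eqref{schedule} we have
$n\ge S(T_1)/2$, so $e(\cR_1)\le1/n$ gives \eqref{handover}. We also see that $x$ is
removed in phase $0$ with probability at most $R(T_1)/n\le\eps$.

For $p>1$, apply the lemma for phase $p-1$, taking as initial record the
\emph{entire history} up to night $T_{p-1}$. Its exposure is at most $1$, so the
resulting record satisfies \eqref{handover}. It remains to check that it is adequate
for phase $p$.
\begin{itemize}
\item If $p=4j-2$, the notion of shape is unchanged, and the record identifies the
junk.
\item If $p=4j-1$, the notion of shape is unchanged, and the shape determines the
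cells. Declaring $x$ lost cannot increase the exposure.
\item If $p=4j$, then phase $p-1$ made exact copies of blocks whose exact contents
are part of the initial history. So the record determines the list of nonempty
blocks as subsets of $H_j$. This determines the second shape and the cells.
\item If $p=4j+1$, add to the record the coins tossed in phase $p-1$ for cells
outside block $0$. The initial history tells which block is block $0$, and $x$ stays
in it. So these coins do not affect the estimate in the proof of Lemma
\ref{lem:split}. The record now determines the new body of block $0$ as a word, and
all other bags in the cave exactly. The latter bags lie in $P_{j+1}+F_{j+1}$, so the
record determines the first shape in $E_{j+1}$, and the cells.
\end{itemize}
This proves the claim.

\smallskip\noindent\emph{The probability of losing $x$.}
Apply the lemma for phase $p$ to $\cR_p$. On the evening of each day $i$ of this
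phase, we obtain an adequate record with exposure at most
$$\beta_p\frac{S(T_p)}{S(i)}\cdot\beta_{p-1}\frac{S(T_{p-1})}{S(T_p)}
=\frac{\beta_p\beta_{p-1}S(T_{p-1})}{S(i)} .$$
By \eqref{hazard} and \eqref{schedule}, the probability that $x$ becomes lost by
removal in phase $p$ is at most $\eps2^{-p}$. For $p=4j-1$, Lemma
\ref{lem:double}(2) shows that $x$ is declared lost at the start of the phase with
probability at most $\beta_{p-1}S(T_{p-1})/v_p\le\eps2^{-p}$. Including phase $0$,
the bag $x$ is lost with probability at most $3\eps$.

The instructions of the trial make sense after any moves of Robin. So the Sheriff
can follow them against the original, unrounded strategy, and then $x$ is removed
with probability at most $4\eps$. An arbitrary first day followed by one trial
proves (1), since $\eps$ was arbitrary and $x$ does not depend on Robin's moves.

For (2), take $\eps=1/8$, and begin a new trial whenever the current bag $x$ is
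removed. Given the past, each trial continues forever with probability at least
$1/2$. So almost surely one of them does.

Finally, each random choice of the Sheriff is made from a finite set, and all of them
can be read from a seed that is independent of Robin's coins. By Fubini's theorem, in
both (1) and (2) some fixed value of the seed does at least as well. This gives
deterministic strategies.
\end{proof}

\section{Unbounded memory helps}\label{helps}

The doubling phase used the finiteness of the set of states. The following theorem
shows that this cannot be avoided: it is enough for Robin to carry one natural number
from each night to the next. The proof uses the classical fact that an element of
$\omega_1$ gives natural-number names to all smaller ones.

\begin{thm}\label{thm:helps}
Let $|A|=\aleph_1$, $r(i)=1$ and $s(i)=i+1$. Then \eqref{series} converges, but Robin
has an almost surely winning strategy with countably many states.
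\end{thm}
\begin{proof}
Here $N(i)=1+i(i+1)/2$, so the series converges. Let $A=\omega_1$. For
$\alpha<\omega_1$, fix distinct infinite binary sequences $z_\alpha$ and injections
$e_\alpha:\alpha\to\N$. When Robin leaves the cave with contents
$C=\{\alpha_1<\dots<\alpha_m\}$, his state lists:
\begin{itemize}
\item the initial segments of $z_{\alpha_1},\dots,z_{\alpha_m}$ of the least common
length that makes them distinct;
\item the numbers $e_{\alpha_l}(\alpha_k)$ for $k<l$;
\item a \emph{queue}, which is an ordering of the positions $1,\dots,m$.
\end{itemize}
On the next night $i$, he picks a subset $C'$ of the cave that fits the first two
items. One exists, since $C$ does. He transfers the queue to $C'$ by position, and
appends the other bags to its end. With probability $1/2$ he removes the first bag of
the queue. Otherwise he removes a uniformly random bag among the
$\min\{7i,N(i)\}$ largest ones. He then stores the data for the remaining bags.

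If $\alpha\in C\cap C'$, the first item forces $\alpha$ to have the same position in
$C$ and $C'$. The second item then gives $C\cap\alpha=C'\cap\alpha$. So $C\cap C'$ is
a common initial segment of $C$ and $C'$, and it omits at most $s(i)$ elements of
$C$. Consequently, a bag of $C$ keeps its place in the queue unless it is among the
$2s(i)$ largest bags in the cave on night $i$.

Fix a bag, and consider the plays in which it is never removed. Suppose that it is
among the $2s(i)$ largest on infinitely many nights $i$. The number of bags above it
decreases by at most one per night. So for each such large $i$, it is among the $7k$
largest on every night $k\in[i/2,i]$. On each of these nights its conditional
probability of removal is at least $1/(14k)$. These probabilities have infinite sum,
so by L\'evy's conditional Borel--Cantelli lemma this case has probability $0$.

In the remaining case, from some night on, the number of bags ahead of it in the
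queue never increases. Almost surely Robin removes the first bag of the queue
infinitely often, so this case also has probability $0$.
\end{proof}

\section{Open problems}

The Sheriff of Theorem \ref{thm:main} reacts to Robin's removals, and when $Q>1$ he
also looks at Robin's state. We do not know whether either ability is needed.

\begin{prob}
Assume that $A$ is uncountable and \eqref{series} converges. Can every memoryless
strategy be defeated, with positive probability, by a Sheriff who fixes all his
moves in advance?
\end{prob}

\begin{prob}
Does Corollary \ref{cor:main} remain true if Robin's finitely many states are updated
at random and hidden from the Sheriff?
\end{prob}

The last problem is a form of a question raised in \cite{Ts}. Theorem \ref{thm:main}
shows that divergence of \eqref{series} is a necessary condition.

\begin{prob}
For which $r$ and $s$ does Robin have an almost surely winning memoryless strategy in
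$RH(r,s,\omega_1)$ which uses a bounded number of random bits per night?
\end{prob}

\end{document}
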